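\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Critical Concentration for Overfitting under Dirichlet-Sinkhorn Constant Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirichlet-Sinkhorn Constant Averaging (DSCA) scores a symbolic expression by its training loss at the mean of $K$ coefficient vectors, fitted on heterogeneous partitions of the data. We ask whether this training loss, with no complexity penalty, can select a model of the right size.

We answer the question for the choice of a polynomial degree in any number of variables, allowing every degree that the partitions can identify. The outcome is decided by an explicit index $\kappa$ of the allocation matrix. If $\kappa>2$, the selected model attains the oracle error rate for every sufficiently smooth target. If $\kappa<2$, it has $N^{1/2+o(1)}$ coefficients and squared error $N^{-1/2+o(1)}$ on $N$ samples, even when the target is constant.

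For a Dirichlet-Sinkhorn allocation with many strata, the transition occurs at the concentration $\alpha_c=2-1/K$, whatever the dimension and the covariate density. The probability of the first outcome tends to $1$ below $\alpha_c$, to $0$ above it, and to $(K-1)/(2K-1)$ at $\alpha_c$. For polynomial targets and $1<\alpha<\alpha_c$, the selected degree is of the order of the number of strata.
\end{abstract}

\section{Introduction}
Symbolic regression (SR) compares expressions of different sizes after fitting their coefficients. Under centralized least squares, adding a term never increases the training loss. A search guided by that loss alone therefore drifts toward the largest available expressions, and criteria such as AIC and BIC are used to stop it.

Billa, Guidetti, and Mandreoli \cite{billa} recently proposed to change the fitting step. Their method, DSCA, sorts the sample into $S$ strata by a score of the covariates. It distributes the strata over $K$ equally sized partitions according to a random Dirichlet matrix with concentration $\alpha$, balanced by the Sinkhorn algorithm. Each candidate is fitted on every partition and scored at the mean of the fitted coefficients.

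This raises the training loss by an excess $\Delta_N\ge0$. For a fixed, correctly specified and identifiable expression, \cite{billa} shows that $\Delta_N=O_p(1/N)$ and that the population excess is zero, regardless of the number of coefficients. The authors conclude that expression size has to be controlled by the outer selection criterion. Their experiments nevertheless find smaller expressions even under the unpenalized negative log-likelihood (NLL).

The gain from an unnecessary coefficient is also of order $1/N$. This suggests a question that an analysis of one expression at a time cannot settle: \emph{can constant averaging stop overfitting by itself, and how much heterogeneity does it need?}

\subsection{Our Contributions}
We study selection among the full polynomial expressions of all degrees in $d$ variables.
\begin{itemize}
\item \textbf{The price of a coefficient.} In units of the noise variance, $N\Delta_N$ is asymptotically $\kappa-1$ times the number of coefficients. The index $\kappa$ is a mean of the reciprocal allocation weights (Theorem~\ref{th:price}).
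\item \textbf{A dichotomy for selection.} Unpenalized DSCA attains the oracle rate when $\kappa>2$. When $\kappa<2$ it overfits, and we determine the resulting size and error up to logarithmic factors. Both statements extend to an outer penalty proportional to the number of coefficients (Theorem~\ref{th:dich}).
\item \textbf{The roles of $\alpha$ and $S$.} For Dirichlet-Sinkhorn allocations we locate the transition at $\alpha_c=2-1/K$ and compute the limiting probability of each outcome at $\alpha_c$ (Theorem~\ref{th:crit}). For $1<\alpha<\alpha_c$, the number of strata sets the selected degree (Theorem~\ref{th:size}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:method} defines the selection problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:concl} lists open directions. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
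\subsection{Model Selection and Minimal Penalties}
The overfitting of AIC-type criteria along nested models was analyzed by Shibata \cite{shibata} and Woodroofe \cite{woodroofe}. Birg\'e and Massart \cite{birge} showed that least-squares selection has a minimal penalty, half that of Mallows' criterion, below which it breaks down.

The closest idea to ours is due to Arlot and Bach \cite{arlotbach}, who identified the minimal penalty for a linear smoother $M$ as $2\tr M-\tr M^\top M$. This quantity is positive for projections and kernel ridge regression. Their formula predicts that a threshold occurs where it changes sign. We evaluate it for DSCA, whose smoothers are random oblique projections, and prove the transition over a range of models in which the norms of these smoothers become superpolynomially large. Resampling penalties \cite{arlot} also use reweighted fits, but add an explicit term with a prescribed multiplier to the training loss.

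\subsection{Averaging and Reweighting of Estimators}
The efficiency of averaged estimators has been studied for a given model and identically distributed partitions \cite{zhang,rosenblatt,liu}, including linear models of dimension proportional to the sample size \cite{dobriban}. Buja et al.\ \cite{buja} use covariate reweighting to diagnose misspecification. These works do not select a model by the training loss of the average. The appendix of \cite{billa} expands the difference between the averaged and centralized estimators in terms of inverse local curvatures. Identity \eqref{eq:sigma} below is an exact version for linear models.

\subsection{Polynomial Least Squares and Random Matrix Scaling}
Our trace estimate is a random-design relative of Szeg\H{o}'s limit theorem \cite{grenander}. It uses the familiar fact that multiplication by a polynomial almost preserves a polynomial space of high degree \cite{simon}. Convergence of population leverage to an equilibrium measure is known in great generality \cite{berman}, and we give a direct proof of the empirical version that we need. The stability of polynomial least squares up to about $\sqrt N$ coefficients follows the argument of \cite{cohen}. Instability beyond that scale is classical for equispaced points \cite{coppersmith}. Sinkhorn scalings of Dirichlet matrices were studied in \cite{cappellini}, and concentration of scaling factors in \cite{duan}.

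\section{Methodology}\label{sec:method}
\subsection{Data and Partitions}
The optimization sample consists of $N$ independent pairs with $Y_i=m(X_i)+\varepsilon_i$. The covariates have law $P$ on $[-1,1]^d$, with a density bounded above and away from zero. The errors are standard normal and independent of the covariates. As in \cite{billa}, we condition on the surrogate score, here a fixed nonconstant affine function $g$.

Fix $K\ge2$ and $S\ge1$. An \emph{allocation} is a positive $S\times K$ matrix $W$ with row sums $K$ and column sums $S$. We let $N\to\infty$ through multiples of $SK$. The sample is sorted by $g$ into $S$ equal strata, and $s(i)$ denotes the stratum of observation $i$. The strata are shuffled independently. Stratum $s$ then gives $NW_{sk}/(SK)+O(1)$ observations to the partition $\mathcal D_k$, with rounding such that $|\mathcal D_k|=N/K$.

The \emph{Dirichlet-Sinkhorn allocation} is the exact Sinkhorn scaling of a matrix $Z$ with independent rows $Z_s\sim K\cdot\mathrm{Dir}(\alpha\mathbf 1_K)$, drawn independently of the data. Up to normalization, this is Algorithm~1 of \cite{billa} with the balancing run to convergence.

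\subsection{Candidates and Selection}
Let $V_n$ be the space of polynomials of total degree at most $n$, with dimension $p_n=\binom{n+d}{d}$. A degree is \emph{admissible} if $p_n\le N/K$. The $K$ local least-squares fits are then almost surely unique. Let $\bar f_n$ be their average, which does not depend on the basis of $V_n$, and let $\hat f_n$ be the centralized fit.

We identify a function with its vector of values on the sample and write $\|\cdot\|$ for the Euclidean norm. For a fixed $\lambda\ge0$, the selected degree is
\begin{equation}
\hat n\in\arg\min_{n\text{ admissible}}\ \bigl\{\|Y-\bar f_n\|^2+\lambda p_n\bigr\},\qquad \hat p:=p_{\hat n}.
\end{equation}
The case $\lambda=0$ is selection by NLL, which requires no knowledge of the noise variance. The case $\lambda=2$ is AIC with known variance. Accuracy is measured by $\err(f):=\|f-m\|^2/N$.

Let $E_n:=\inf_{f\in V_n}\sup|m-f|$. We assume throughout that
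\begin{equation}
E_n=O(n^{-\beta})\quad\text{for some }\beta>d/2,
\end{equation}
as holds for $\beta$-H\"older targets. The oracle rate is
\begin{equation}
R_N:=\min_{n\ge0}\bigl(E_n^2+p_n/N\bigr).
\end{equation}
It is $O(1/N)$ for polynomial targets. In general it is $O(N^{-2\beta/(2\beta+d)})$, the minimax rate over H\"older classes \cite{stone}.

\subsection{The Heterogeneity Index}
Let $\Omega_1,\dots,\Omega_S$ be the slabs between consecutive population quantiles of $g(X)$, so that $P(\Omega_s)=1/S$. Set $w_k(x):=W_{sk}$ on $\Omega_s$. Let
\[
\omega(dx):=\prod_{l=1}^d\frac{dx_l}{\pi\sqrt{1-x_l^2}}
\]
be the product arcsine law, and put $a_s:=\omega(\Omega_s)$. We define
\begin{equation}\label{eq:kappa}
\kappa:=\frac1K\sum_{k=1}^K\int\frac{d\omega}{w_k}=\sum_{s=1}^S a_s\,\frac1K\sum_{k=1}^K\frac1{W_{sk}}.
\end{equation}
Each row of $W$ has mean one, so $\kappa\ge1$, with equality only for the homogeneous allocation. The law $\omega$ appears because it describes where a polynomial of high degree spends its degrees of freedom.

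\section{Results}\label{sec:results}
\subsection{Selection under a Fixed Allocation}
The excess loss of \cite{billa} at degree $n$, multiplied by $N$, is
\begin{equation}
T_n:=\|Y-\bar f_n\|^2-\|Y-\hat f_n\|^2=\|\bar f_n-\hat f_n\|^2 .
\end{equation}

\begin{theorem}[Price of a coefficient]\label{th:price}
Fix an allocation. If $n=n(N)\to\infty$ with $p_n\le\sqrt N/\log N$ and $NE_n^2=o(p_n)$, then $T_n/p_n\to\kappa-1$ in probability.
\end{theorem}

An unnecessary coefficient lowers the centralized residual sum of squares by one on average. Its net cost is therefore $\kappa+\lambda-2$. The sign of this number decides the outcome when all admissible degrees compete.

\begin{theorem}[Dichotomy]\label{th:dich}
Fix an allocation, and let $f$ be either $\bar f_{\hat n}$ or the centralized refit $\hat f_{\hat n}$.
\begin{enumerate}
\item[(a)] If $\kappa+\lambda>2$, then
\[
\hat p/N+\err(f)+\int(f-m)^2\,dP=O_p(R_N).
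\]
In particular, $\hat p=O_p(1)$ when $m$ is a polynomial.
\item[(b)] If $\kappa+\lambda<2$, then
\[
\hat p=N^{1/2+o_p(1)},\qquad \err(f)=N^{-1/2+o_p(1)}.
\]
\end{enumerate}
\end{theorem}

With $\lambda=0$, part (a) shows that a plain training loss adapts to unknown smoothness. Part (b) includes uniformly random partitions, for which $\kappa=1$. Even these limit the size to about $\sqrt N$, because larger local fits extrapolate wildly to the sample points near a corner of the cube. That limit is too high for the oracle rate, since $R_N$ is smaller than $N^{-1/2}$ by a power of $N$.

\subsection{The Critical Concentration}
\begin{theorem}[Phase transition]\label{th:crit}
Let $W$ be a Dirichlet-Sinkhorn allocation, with $K$ and $\alpha$ fixed and $S\to\infty$. In probability,
\begin{equation}\label{eq:kappalimit}
\kappa\to1+\frac{K-1}{K(\alpha-1)}\ \ (\alpha>1),\qquad
\frac{\kappa}{\log S}\to\frac{K-1}{K}\ \ (\alpha=1),\qquad
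\kappa\to\infty\ \ (\alpha<1).
\end{equation}
Moreover, $\Pr(\kappa=2)\to0$ and, with $\alpha_c:=2-1/K$,
\begin{equation}\label{eq:tri}
\Pr(\kappa>2)\to
\begin{cases}
1,&\alpha<\alpha_c,\\[2pt]
(K-1)/(2K-1),&\alpha=\alpha_c,\\[2pt]
0,&\alpha>\alpha_c.
\end{cases}
\end{equation}
\end{theorem}

By Theorem~\ref{th:dich}, \eqref{eq:tri} is the limiting probability of drawing an allocation under which NLL selection attains the oracle rate. It does not depend on $d$, $P$, $g$, or $m$. The critical value is below $1/2$ because the reciprocal weights have infinite variance at $\alpha_c$, so that $\kappa$ has skewed stable fluctuations.

An outer penalty $0\le\lambda<1$ moves the transition to
\[
\alpha=1+\frac{K-1}{K(1-\lambda)},
\]
while under AIC part (a) always applies. At $\alpha=(3K-1)/(2K)$, the limiting price $\kappa-1$ equals the AIC price $2$. At $\alpha=1$ it grows logarithmically, like the BIC price, but with $S$ in place of $N$.

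\subsection{The Number of Strata and the Selected Size}
The full price is charged only to polynomials that can resolve individual strata. This determines where overfitting stops.

\begin{theorem}[Selected degree]\label{th:size}
Let $m$ be a polynomial, let $\lambda=0$, and let $W$ be a Dirichlet-Sinkhorn allocation with $\alpha<\alpha_c$. For every $t>0$ there is $\Gamma<\infty$ such that, for all large $S$,
\[
\liminf_{N\to\infty}\Pr(\hat n\le\Gamma S)\ge1-t .
\]
If also $\alpha>1$, there is $\gamma>0$ such that the same holds for the event $\hat n\ge\gamma S$.
\end{theorem}

For $1<\alpha<\alpha_c$, a finer stratification thus makes the favorable outcome more likely in the limit, but allows a larger expression.

\subsection{Worked Examples}
For $S=K=2$, every allocation has rows $(1+u,1-u)$ and $(1-u,1+u)$, so $\kappa=1/(1-u^2)$. NLL selection attains the oracle rate if $|u|>1/\sqrt2$ and overfits if $|u|<1/\sqrt2$. Splitting each half of the sample $86{:}14$ is enough, and splitting it $85{:}15$ is not.

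The main experiments of \cite{billa} use $K=5$. Then $\alpha_c=1.8$, the critical probability is $4/9$, and the AIC price is reached at $\alpha=1.4$. Their default $\alpha=1$ lies below the transition. Their nearly homogeneous control, $\alpha=100$, has a limiting price of about $0.008$ per coefficient. These are large-$S$ limits. For their $S=10$, the criterion is \eqref{eq:kappa}, evaluated on the allocation actually drawn.

\section{Conclusions}\label{sec:concl}
In polynomial degree selection, constant averaging can replace an outer complexity penalty. It does so when $\kappa>2$ and fails when $\kappa<2$. For Dirichlet-Sinkhorn allocations with many strata, these regimes are separated by $\alpha=2-1/K$.

The results are asymptotic, with $N\to\infty$ before $S\to\infty$, and we report no experiments. They concern nested expressions that are linear in their coefficients, so they do not cover a genetic search over arbitrary trees. Within the present setting, three questions remain: the behavior of an allocation with $\kappa+\lambda$ exactly $2$, the logarithmic factors in Theorem~\ref{th:dich}(b), and the exact order in $S$ of the selected degree when $\alpha\le1$.

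\appendices
\section{Estimates for the Excess Loss}
For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ denote the operator, Frobenius, and trace norms. An event holds \emph{w.h.p.}\ if its probability tends to one as $N\to\infty$. Positive constants $C,c$ may change from line to line and never depend on $N$ or $n$. We use $p_n-p_{n-r}\le(dr/n)p_n$ and write $v:=d\omega/dP$.

Let $n_-$ be the largest degree with $p_n\le\sqrt N/\log N$, and let $n_+:=\lceil N^{1/(2d)}\log^2N\rceil$. The corresponding dimensions $p_-$ and $p_+$ equal $\sqrt N$ up to logarithmic factors.

\medskip\emph{Exact decomposition.}
Let the columns of $Q\in\mathbb R^{N\times p_n}$ be an orthonormal basis of $V_n$ on the sample. Write $q_i^\top$ for its rows, $h_i:=\|q_i\|^2\le1$ for the leverages, and $\Pi:=QQ^\top$. The matrices
\[
G_k:=K\sum_{i\in\mathcal D_k}q_iq_i^\top
\]
have average $I$, so $G_k\preceq KI$. The coefficient vector of $\bar f_n-\hat f_n$ is
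\[
AY:=\sum_k(G_k^{-1}-I)\sum_{i\in\mathcal D_k}q_iY_i .
\]
Direct multiplication gives
\begin{equation}\label{eq:sigma}
T_n=\|AY\|^2,\qquad AQ=0,\qquad \Sigma_n:=AA^\top=\frac1K\sum_kG_k^{-1}-I .
\end{equation}
Put $b_n:=\|(I-\Pi)m\|$, so that $b_n^2\le NE_n^2$. Given the covariates and partitions, $AY$ is Gaussian with covariance $\Sigma_n$, and its mean satisfies
\begin{equation}\label{eq:mean}
\|Am\|^2\le\|\Sigma_n\|\,b_n^2 .
\end{equation}

\medskip\emph{Standard tools.}
Let $\tilde w_{ik}:=K\Pr(i\in\mathcal D_k\mid X_1,\dots,X_N)=W_{s(i)k}+O(1/N)$. Empirical quantiles converge and $v$ is integrable. Hence, for bounded measurable $\Psi$, the law of large numbers gives
\begin{equation}\label{eq:lln}
\frac1N\sum_iv(X_i)\Psi(X_i,s(i))\to\sum_s\int_{\Omega_s}\Psi(x,s)\,d\omega
\end{equation}
in probability.

The square of the $j$th normalized Legendre polynomial is at most $\min\{2j+1,\,C(1-x^2)^{-1/2}\}$ \cite{szego}. Expanding in products of these polynomials and using the bounds on the density of $P$, we get
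\begin{equation}\label{eq:christoffel}
f(x)^2\le Cp_n\min\{p_n,v(x)\}\int f^2\,dP\qquad(f\in V_n).
\end{equation}

We also use two matrix inequalities. For an isometry $Q$ and a positive invertible operator $D$,
\begin{equation}\label{eq:compress}
(Q^\top DQ)^{-1}\preceq Q^\top D^{-1}Q .
\end{equation}
The matrix Chernoff bound \cite{tropp} concerns a sum with mean $I$ of independent positive semidefinite $p\times p$ matrices, each of norm at most $R$. For $0<t<1$, the smallest eigenvalue of the sum is below $1-t$ with probability at most $pe^{-t^2/(2R)}$.

\begin{lemma}[Leverage profile]\label{lem:lev}
For every $t>0$ there is $n_1$ such that, w.h.p.,
\[
\sum_i\left|\frac{h_i}{p_n}-\frac{v(X_i)}N\right|\le t
\qquad\text{for all }n\ge n_1\text{ with }p_n\le N^{2/3}.
\]
\end{lemma}
\begin{proof}
Let $\tau_j$, $j\in\mathbb N^d$, be the product Chebyshev polynomials, orthonormal in $L^2(\omega)$. They satisfy $\tau_j^2\le2^d$. If $x_l=\cos\phi_l$ and all $j_l>0$, then $\tau_j^2=\prod_l(1+\cos2j_l\phi_l)$. The partial sums of $\cos 2j_l\phi_l$ over $j_l$ are bounded when $0<\phi_l<\pi$. Therefore
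\[
\sigma_n:=p_n^{-1}\sum_{|j|\le n}\tau_j^2\to1
\]
pointwise in the open cube.

Given $\eta>0$, approximate $\sqrt v$ in $L^2(P)$ by a polynomial $\psi$, of degree $r$ say, so that $\int|\psi^2-v|\,dP\le\eta$. Let $F$ be the matrix with entries $\psi(X_i)\tau_j(X_i)/\sqrt N$ for $|j|\le n-r$. Its columns lie in the range of $\Pi$, so
\[
\|\Pi-FF^\top\|_1=\|I-F^\top F\|_1+p_n-p_{n-r}.
\]
With $\tau=(\tau_j)_{|j|\le n-r}$, the matrix $\E F^\top F-I=\int\tau\tau^\top(\psi^2-v)\,dP$ has trace norm at most $2^d\eta p_n$. By Hoeffding's inequality, w.h.p.\ every entry of $F^\top F-\E F^\top F$ is $O(\sqrt{\log N/N})$, simultaneously for all degrees considered. The trace norm of this matrix is then $O(p_n^{3/2}\sqrt{\log N/N})=o(p_n)$.

The absolute diagonal entries of a matrix sum to at most its trace norm. Thus
\[
\sum_i\left|\frac{h_i}{p_n}-\frac{p_{n-r}}{p_n}\,\frac{(\sigma_{n-r}\psi^2)(X_i)}N\right|\le2^d\eta+\frac{dr}n+o(1).
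\]
By dominated convergence, $\sup_{n\ge n_1}|(p_{n-r}/p_n)\sigma_{n-r}\psi^2-v|$ has $P$-integral at most $2\eta$ when $n_1$ is large. Apply the law of large numbers to this one function, choosing $\eta$ small and then $n_1$ large.
\end{proof}

For $L\ge1$, define the truncated index $\kappa_L:=K^{-1}\sum_k\int\min(1/w_k,L)\,d\omega$. It equals $\kappa$ when $L\ge1/\min_{s,k}W_{sk}$.

\begin{lemma}[Uniform lower bound]\label{lem:low}
For all $L\ge1$ and $t>0$ there is $\Gamma$, independent of $S$ and $W$, such that
\[
\liminf_{N\to\infty}\Pr\Bigl(T_n\ge(\kappa_L-1-t)p_n\ \text{for all }n\ge\Gamma S\text{ with }p_n\le N^{2/3}\Bigr)\ge1-t .
\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on $L$, but not on $S$ or $W$. Fix $\eta>0$.

We first approximate $\bar u_k:=\min(1/w_k,L)$ by a polynomial. Rescale the range of $g$ to $[-1,1]$ and write $g=\cos\phi$. As a function on the circle, $\bar u_k$ has total variation at most $2LS$. Convolve it with the Jackson kernel, an even nonnegative trigonometric polynomial of degree at most $r$ with integral one and first absolute moment $O(1/r)$. The result is a polynomial $u_k\in V_r$ with $0\le u_k\le L$. Since $g(X)$ has a bounded density,
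\[
\int|u_k-\bar u_k|\,dP\le CS/r .
\]
As $\omega\ll P$, we can take $r=\Gamma_0S$, with $\Gamma_0$ independent of $S$ and $W$, so that $\int|u_k-\bar u_k|\,d\omega\le\eta$. The inequality $2\bar u_k-w_k\bar u_k^2\ge\bar u_k$ then gives
\begin{equation}\label{eq:poly}
\frac1K\sum_k\int(2u_k-w_ku_k^2)\,d\omega\ge\kappa_L-C\eta .
\end{equation}

Set $U_k:=Q^\top\diag(u_k(X_i))Q$. Expanding $(G_k^{-1}-U_k)G_k(G_k^{-1}-U_k)\succeq0$ shows that
\[
\Sigma_n\succeq\Sigma':=\frac1K\sum_k(2U_k-U_kG_kU_k)-I,\qquad\|\Sigma'\|\le C .
\]
We have $\tr U_k=\sum_ih_iu_k(X_i)$ and $\tr U_kG_kU_k=K\sum_{i\in\mathcal D_k}\|U_kq_i\|^2$.

Choose $Q$ so that its first $p_{n-r}$ columns span $V_{n-r}$. Since $u_kV_{n-r}\subset V_n$, the first $p_{n-r}$ columns of $QU_k$ and $\diag(u_k(X_i))Q$ agree. The other columns of $QU_k$ have norm at most $L$. Given the covariates, the mean of $\tr U_kG_kU_k$ is therefore
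\[
\sum_i\tilde w_{ik}\|U_kq_i\|^2\le\sum_ih_i\tilde w_{ik}u_k(X_i)^2+KL^2(p_n-p_{n-r}).
\]
The terms $K\|U_kq_i\|^2$ lie in $[0,KL^2]$, and their sum over all $i$ is at most $KL^2p_n$. Within each stratum, exponential moments under sampling without replacement are at most those under sampling with replacement \cite{hoeffding}. Bernstein's inequality thus shows that $\tr U_kG_kU_k$ exceeds its conditional mean by $\eta p_n$ with probability at most $e^{-c_\eta p_n}$.

Outside these $K$ events, Lemma~\ref{lem:lev}, \eqref{eq:lln}, and \eqref{eq:poly} give
\[
\tr\Sigma'\ge(\kappa_L-1-C\eta-Cr/n)\,p_n .
\]
This holds for $n\ge n_1$ with $p_n\le N^{2/3}$, on a single event for the covariates that occurs w.h.p.

By Anderson's inequality \cite{anderson}, shifting a centered Gaussian vector cannot increase the probability of a centered ball. Conditionally, $T_n$ therefore stochastically dominates $\xi^\top\Sigma_n\xi\ge\xi^\top\Sigma'\xi$, where $\xi$ is standard normal. Since $\|\Sigma'\|\le C$, the last form falls below $\tr\Sigma'-\eta p_n$ with probability at most $e^{-c_\eta p_n}$. Choose $\eta$ small and then $\Gamma$ large, and sum the exceptional probabilities over $n\ge\Gamma S$, using $p_n>n$.
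\end{proof}

\begin{lemma}[Stable range]\label{lem:up}
Fix $W$. W.h.p., $\int f^2\,dP\le2\|f\|^2/N$ for all $f\in V_{n_-}$. For any deterministic sequence $n\le n_-$, we have $\|\Sigma_n\|\le C$ w.h.p. If also $n\to\infty$, then $\tr\Sigma_n\le(\kappa-1+o_p(1))p_n$.
\end{lemma}
\begin{proof}
In an $L^2(P)$-orthonormal basis of $V_{n_-}$, the empirical Gram matrix has mean $I$. By \eqref{eq:christoffel}, its summands have norm at most $Cp_-^2/N\le C/\log^2N$. The matrix Chernoff bound gives the first claim. On that event, \eqref{eq:christoffel} also gives $\max_ih_i\le C/\log^2N$ for $n\le n_-$.

Condition on such covariates, and put $\bar G_k:=Q^\top\diag(\tilde w_{ik})Q\succeq cI$. Suppose for the moment that observations entered $\mathcal D_k$ independently, with probabilities $\tilde w_{ik}/K$. The matrix Chernoff bound for $\bar G_k^{-1/2}G_k\bar G_k^{-1/2}$ would give $G_k\succeq(1-t)\bar G_k$, except with probability $Ne^{-ct^2\log^2N}$.

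The actual law of $\mathcal D_k$ results from conditioning the $S$ binomial stratum counts to equal their integer means. These means are modes, so the conditioning event has probability at least $(N+1)^{-S}$. The matrix inequality therefore holds w.h.p.\ for DSCA as well. By \eqref{eq:compress},
\[
G_k^{-1}\preceq(1-t)^{-1}Q^\top\diag(1/\tilde w_{ik})Q .
\]
This bounds $\|\Sigma_n\|$. For the last claim, take traces, apply Lemma~\ref{lem:lev} and \eqref{eq:lln}, and let $t\to0$.
\end{proof}

\begin{lemma}[Unstable range]\label{lem:wall}
W.h.p., $T_n\ge N^2$ for every admissible $n\ge n_+$.
\end{lemma}
\begin{proof}
Let $\ell(x):=\sum_l(1-x_l)\in[0,2d]$, and let $\ell_1<\ell_2$ be its two smallest sample values. Near zero, the density of $\ell(X)$ at $z$ is of order $z^{d-1}$. For fixed $M$, we thus have $\Pr(\ell_1>MN^{-1/d})\le e^{-cM^d}$ for large $N$. The expected number of pairs of values below $(M+1)N^{-1/d}$ and within $N^{-1/d}/\log N$ of each other is $O(1/\log N)$. Letting $M\to\infty$ shows that $\ell_2-\ell_1\ge N^{-1/d}/\log N$ w.h.p.

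Take the Chebyshev polynomial of degree $n_+$ for the interval $[\ell_2,2d]$, and compose it with $\ell$. Its modulus is at most one at all sample points but one. At that point, the modulus is at least
\[
\tfrac12\exp\bigl(cn_+\sqrt{\ell_2-\ell_1}\bigr)\ge\tfrac12\exp(c\log^{3/2}N).
\]
Some partition $\mathcal D_k$ omits the exceptional point. For every admissible $n\ge n_+$, the Rayleigh quotient of $G_k$ at this polynomial is at most $4N\exp(-2c\log^{3/2}N)$. By \eqref{eq:sigma}, $\|\Sigma_n\|\ge N^{10}$ for large $N$.

The vector $AY$ therefore has standard deviation at least $N^5$ in some direction, and the conditional probability of $T_n<N^2$ is at most $N^{-4}$. A union bound over at most $N$ degrees finishes the proof.
\end{proof}

\section{Selection under a Fixed Allocation}
\begin{proof}[Proof of Theorem~\ref{th:price}]
Lemma~\ref{lem:low} gives the lower bound. By Lemma~\ref{lem:up} and \eqref{eq:mean}, $\|Am\|^2=o_p(p_n)$ and
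\[
\|A\varepsilon\|^2=\tr\Sigma_n+O_p(\sqrt{p_n})\le(\kappa-1+o_p(1))p_n .
\]
The triangle inequality gives the upper bound.
\end{proof}

\emph{The centered criterion.}
Let $\chi_n:=\|\Pi\varepsilon\|^2$ and $\zeta_n:=\langle(I-\Pi)m,\varepsilon\rangle/b_n$, with $\zeta_n:=0$ if $b_n=0$. The selected degree minimizes
\begin{equation}\label{eq:J}
J_n:=\|Y-\bar f_n\|^2+\lambda p_n-\|\varepsilon\|^2=b_n^2+2b_n\zeta_n-\chi_n+T_n+\lambda p_n .
\end{equation}
In particular,
\begin{equation}\label{eq:Jlow}
J_n\ge\tfrac12b_n^2+T_n+\lambda p_n-\chi_n-2\zeta_n^2 .
\end{equation}
Given the covariates, $\chi_n$ is chi-squared with $p_n$ degrees of freedom, and $\zeta_n$ is standard normal or zero. Hence
\begin{equation}\label{eq:noise}
\Pr\bigl(|\chi_n-p_n|+2\zeta_n^2>tp_n\bigr)\le Ce^{-c_tp_n},\qquad
\max_n\frac{\chi_n+2\zeta_n^2}{p_n}=O_p(1).
\end{equation}
The errors of the two fits satisfy
\begin{equation}\label{eq:errors}
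\|\hat f_n-m\|^2=b_n^2+\chi_n,\qquad\|\bar f_n-m\|^2\le2(b_n^2+\chi_n+T_n).
\end{equation}
Finally, $J_n\ge T_n-\|\varepsilon\|^2$, so Lemma~\ref{lem:wall} shows that w.h.p.
\begin{equation}\label{eq:wall}
J_n\ge N^2/2\quad\text{for all admissible }n\ge n_+ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
(a) Let $n^\circ$ attain $R_N$. Then
\[
1\le p_{n^\circ}\le NR_N=O(N^{d/(2\beta+d)})=o(p_-).
\]
Lemma~\ref{lem:up}, \eqref{eq:mean}, and \eqref{eq:J} give $J_{n^\circ}=O_p(NR_N)$. By \eqref{eq:wall}, $\hat n<n_+$ w.h.p.

Let $\delta:=\kappa+\lambda-2>0$. By Lemma~\ref{lem:low}, \eqref{eq:Jlow}, and \eqref{eq:noise}, for every $t>0$ there is $n_1$ such that, for large $N$ and with probability at least $1-t$,
\[
J_n\ge\delta p_n/2\qquad(n_1\le n<n_+).
\]
Since $J_{\hat n}\le J_{n^\circ}$, it follows that $\hat p=O_p(NR_N)$. Applying \eqref{eq:Jlow} and \eqref{eq:noise} at $\hat n$ gives $b_{\hat n}^2+T_{\hat n}=O_p(NR_N)$. By \eqref{eq:errors}, $\err(f)=O_p(R_N)$.

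Let $m^\circ\in V_{n^\circ}$ be a best uniform approximation to $m$. W.h.p.\ $f-m^\circ\in V_{n_-}$, so Lemma~\ref{lem:up} gives $\int(f-m^\circ)^2\,dP\le4\err(f)+4E_{n^\circ}^2$. The bound on $\int(f-m)^2\,dP$ follows.

(b) Now let $\delta:=2-\kappa-\lambda>0$. Since $\beta>d/2$, we have $NE_{n_-}^2\le N^{1-\beta/d+o(1)}=o(p_-)$. Theorem~\ref{th:price} and \eqref{eq:J} give $J_{n_-}=-(\delta+o_p(1))p_-$. Thus w.h.p.\ $J_{\hat n}\le-\delta p_-/2$, and $\hat p\le p_+$ by \eqref{eq:wall}. By \eqref{eq:Jlow} and \eqref{eq:noise},
\[
\tfrac12\delta p_-+\tfrac12b_{\hat n}^2+T_{\hat n}\le\chi_{\hat n}+2\zeta_{\hat n}^2=O_p(1)\,\hat p .
\]
This proves the claim about $\hat p$. With \eqref{eq:errors}, it also gives $\|f-m\|^2=O_p(p_+)$.

For either choice of $f$, w.h.p.
\[
\|f-m\|^2-2\langle f-m,\varepsilon\rangle=\|Y-f\|^2-\|\varepsilon\|^2\le-\delta p_-/2 .
\]
The vector $f-m$ lies in the span of $V_{\hat n}$ and $m$. The projection of $\varepsilon$ on that span has squared norm $\chi_{\hat n}+\zeta_{\hat n}^2=O_p(p_+)$. The Cauchy-Schwarz inequality yields
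\[
\|f-m\|^2\ge\frac{(\delta p_-/4)^2}{\chi_{\hat n}+\zeta_{\hat n}^2}\ge N^{1/2-o_p(1)}.\qedhere
\]
\end{proof}

\section{Dirichlet-Sinkhorn Allocations}
In this appendix $K$ and $\alpha$ are fixed, and constants do not depend on $S$.

\begin{lemma}[Effect of balancing]\label{lem:sink}
As $S\to\infty$, $\max_{s,k}|W_{sk}/Z_{sk}-1|=O_p(S^{-1/2})$.
\end{lemma}
\begin{proof}
We have $W_{sk}=KZ_{sk}e^{y_k}/\sum_lZ_{sl}e^{y_l}$, where $y$ minimizes the convex function
\[
\frac1S\sum_s\log\sum_kZ_{sk}e^{y_k}\quad\text{on }\mathbf 1_K^\perp .
\]
Indeed, stationarity says that the column sums of $W$ are equal. The projected gradient at zero is an average of bounded, centered, independent vectors, so it is $O_p(S^{-1/2})$.

The Hessian at zero is the average of the variance forms of the probability vectors $Z_s/K$. It converges to a form that is positive definite on $\mathbf 1_K^\perp$. For $\|y\|\le1$, each tilted probability is at least $e^{-2}$ times the original one, so the Hessian is at least $e^{-2}$ times its value at zero. By convexity, the minimizer is $O_p(S^{-1/2})$.
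\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Let $\eta_s:=K^{-1}\sum_kZ_{sk}^{-1}$. These variables are independent and identically distributed, and Lemma~\ref{lem:sink} gives
\begin{equation}\label{eq:iid}
\kappa=\bigl(1+O_p(S^{-1/2})\bigr)\sum_sa_s\eta_s .
\end{equation}
For every $1<r<2$ we have $v\in L^r(P)$. H\"older's inequality therefore gives
\begin{equation}\label{eq:amax}
\max_sa_s\le C_rS^{1/r-1}\to0 .
\end{equation}

Since $Z_{sk}/K\sim\mathrm{Beta}(\alpha,(K-1)\alpha)$, the mean of $\eta_s$ is $(K\alpha-1)/(K(\alpha-1))$ for $\alpha>1$ and infinite otherwise. Truncation and Chebyshev's inequality, with \eqref{eq:amax}, show that $\sum_sa_s\eta_s\to\E\eta_1$ in probability, also when the mean is infinite. The mean exceeds $2$ for $\alpha<\alpha_c$, equals $2$ at $\alpha_c$, and is below $2$ for $\alpha>\alpha_c$. It remains to find the rate at $\alpha=1$ and the fluctuations at $\alpha_c$.

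\emph{Tail of $\eta_s$.} As $z\to0$, $\Pr(Z_{s1}<z)$ is asymptotic to a positive multiple of $z^\alpha$, whereas $\Pr(Z_{s1}+Z_{s2}<2z)=O(z^{2\alpha})$. To first order, a large value of $\eta_s$ thus comes from one small entry:
\[
\Pr(\eta_s>x)\sim K\Pr\bigl(Z_{s1}<1/(Kx)\bigr)\sim c_*x^{-\alpha}.
\]
For $\alpha=1$, the constant is $c_*=(K-1)/K$.

\emph{The case $\alpha=1$.} Truncate $\eta_s$ at $M/a_s$, with $M$ fixed. This changes the weighted sum with probability at most $C/M$. The truncated sum has variance at most $CM$ and mean $(c_*+o(1))\sum_sa_s\log(1/a_s)$. By Jensen's inequality,
\[
0\le\sum_sa_s\log(Sa_s)\le\int v\log v\,dP<\infty .
\]
The mean is therefore $(c_*+o(1))\log S$. Letting $S\to\infty$ and then $M\to\infty$ completes the proof of \eqref{eq:kappalimit}.

\emph{The case $\alpha=\alpha_c$.} Here $1<\alpha<2$, and $\eta_s-2$ is centered, bounded below, and has the tail found above. The standard expansion for the normal domain of attraction of a stable law \cite{feller} gives, as $z\to0$,
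\[
\log\E e^{iz(\eta_s-2)}=-c'|z|^\alpha\Bigl(1-i\,\mathrm{sign}(z)\tan\frac{\pi\alpha}2+o(1)\Bigr),\qquad c'>0 .
\]
Let $\nu_S:=(\sum_sa_s^\alpha)^{1/\alpha}\ge S^{1/\alpha-1}$. Taking $\alpha<r<2$ in \eqref{eq:amax} shows that $\max_sa_s/\nu_S\to0$. Multiplying characteristic functions, we find that $\nu_S^{-1}\sum_sa_s(\eta_s-2)$ converges to a centered $\alpha$-stable law with skewness one. Since $S^{-1/2}=o(\nu_S)$, \eqref{eq:iid} shows that $(\kappa-2)/\nu_S$ has the same limit.

This law is continuous. By Zolotarev's formula \cite{zolotarev}, its mass on $(0,\infty)$ is
\[
\frac12+\frac1{\pi\alpha}\arctan\Bigl(\tan\frac{\pi\alpha}2\Bigr)=1-\frac1\alpha=\frac{K-1}{2K-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Let $m\in V_{n_0}$. Write $H_n(u)$ for the matrix of the form $\int uff'\,dP$ in an $L^2(P)$-orthonormal basis of $V_n$. For fixed $S$, $W$, and $n\ge n_0$, the conditional mean of $T_n$ is $\tr\Sigma_n$. By the law of large numbers, as $N\to\infty$,
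\begin{equation}\label{eq:poplimit}
\tr\Sigma_n\to\frac1K\sum_k\tr H_n(w_k)^{-1}-p_n
\end{equation}
in probability. Limits in $N$ are taken conditionally on $W$ and then integrated by Fatou's lemma.

For fixed $k$, the variables $W_{sk}-1$ are exchangeable in $s$, bounded by $K$, and sum to zero. Their covariance matrix is therefore at most $2K^2I$. For any deterministic matrices $B_s$,
\begin{equation}\label{eq:exch}
\E\Bigl\|\sum_s(W_{sk}-1)B_s\Bigr\|_F^2\le2K^2\sum_s\|B_s\|_F^2 .
\end{equation}

\emph{Upper bound.} Since $\alpha<\alpha_c$, there are $L$ and $\delta>0$ with $\E\min(1/Z_{11},L)>2+3\delta$. By Lemma~\ref{lem:sink} and \eqref{eq:amax}, $\Pr(\kappa_L\ge2+3\delta)\to1$ as $S\to\infty$. Lemma~\ref{lem:low}, \eqref{eq:noise}, and \eqref{eq:wall} now provide $\Gamma$, independent of $S$, such that
\[
J_n\ge\delta p_n\ge\delta\Gamma S\quad\text{for all admissible }n\ge\Gamma S
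\]
with probability at least $1-t/2$, for large $S$ and then large $N$.

On the other hand, $\|H_{n_0}(\mathbf 1_{\Omega_s})\|_F\le C/S$, so \eqref{eq:exch} gives $H_{n_0}(w_k)\to I$ in probability as $S\to\infty$. By \eqref{eq:poplimit} and Markov's inequality, $J_{n_0}\le T_{n_0}\le1$ with probability tending to one in the iterated limit. No degree $n\ge\Gamma S$ can then be selected.

\emph{Lower bound.} Let $\alpha>1$ and $n=\lfloor\gamma_0S\rfloor$. Write $H=H_n$ and $p=p_n$. We show that the right side of \eqref{eq:poplimit} is a small fraction of $p$ when $\gamma_0$ is small.

We may assume that $g$ depends on $x_1$. For $R>1$, let $B$ be the union of $\{|x_1|>1-R^{-2}\}$ and all slabs $\Omega_s$ whose score interval is longer than $R/S$. There are at most $CS/R$ such slabs, so $P(B)\le C/R$. Hence $\omega(B)\to0$ as $R\to\infty$, uniformly in $S$. By \eqref{eq:christoffel},
\[
\|H((w_k-1)\mathbf 1_B)\|_1\le Cp\,\omega(B).
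\]

Every section of $\Omega_s\setminus B$ parallel to the $x_1$ axis has length at most $CR/S$. On such a section, the one-dimensional Legendre bound gives $f^2\le CnR\int_{-1}^1f^2\,dx_1$ for $f\in V_n$. Thus $\|H(\mathbf 1_{\Omega_s\setminus B})\|\le C\gamma_0R^2$. These matrices are positive semidefinite and their traces sum to at most $p$, so their squared Frobenius norms sum to at most $C\gamma_0R^2p$. Applying \eqref{eq:exch}, we obtain
\begin{equation}\label{eq:nuclear}
\E\|H(w_k)-I\|_1\le Cp\bigl(\omega(B)+R\sqrt{\gamma_0}\bigr).
\end{equation}

For $0<\eta<1$, at most $\|H(w_k)-I\|_1/\eta$ eigenvalues of $H(w_k)$ lie below $1-\eta$. On the corresponding eigenspace, use \eqref{eq:compress} in the form
\[
H(w_k)^{-1}\preceq H(1/w_k)\preceq LI+H\bigl((1/w_k-L)_+\bigr).
\]
Together with \eqref{eq:christoffel}, this gives
\[
\frac{\tr H(w_k)^{-1}}p\le\frac1{1-\eta}+\frac{L\,\|H(w_k)-I\|_1}{\eta p}+C\int(1/w_k-L)_+\,d\omega .
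\]
By Lemma~\ref{lem:sink}, with probability tending to one the integral is at most $\sum_sa_s(2/Z_{sk}-L)_+$. The mean of this sum does not depend on $S$, and tends to zero as $L\to\infty$ because $\alpha>1$.

Choose $\eta$, $L$, $R$, and $\gamma_0$, in this order. By \eqref{eq:poplimit}, \eqref{eq:nuclear}, and Markov's inequality, we can ensure that $T_n\le p/4$ with probability at least $1-t/2$, for large $S$ and then large $N$.

With probability tending to one as $S\to\infty$, we also have $\chi_n\ge3p/4$ and $\chi_{\lfloor n/4\rfloor}<p/2$. On these events $J_n\le-p/2$. For large $S$ we have $m\in V_{\lfloor n/4\rfloor}$, so every $n'\le n/4$ satisfies
\[
J_{n'}\ge\|Y-\hat f_{\lfloor n/4\rfloor}\|^2-\|\varepsilon\|^2=-\chi_{\lfloor n/4\rfloor}>-p/2 .
\]
Hence $\hat n>n/4$, and we may take $\gamma=\gamma_0/5$.
\end{proof}

\end{document}
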